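# Essential Efficient Solutions of Vector Optimization Problems: A Short Proof by Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** For continuous $\mathbb R^m$-valued objectives on a compact metric space, perturbed in the uniform norm, we give a short proof of Xiang and Yin's characterization of essential efficient solutions. It needs only the extreme value theorem. Together with Baire's theorem, the same method shows that all efficient solutions of a generic objective are essential, which contains their generic stability theorem.

**Keywords** Vector optimization · Efficient solutions · Essential solutions · Level sets · Generic stability

## 1 Introduction

A solution of an optimization problem is essential if all nearby problems have solutions near it. Kenderov [1] proved generic uniqueness in scalar optimization, and Yu [2] proved that the weakly efficient solutions of a generic vector problem are essential. The usual tool for such results is Fort's theorem [3] on upper semicontinuous mappings. It does not apply directly to efficient solutions, because their solution mapping need not be upper semicontinuous.

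Xiang and Yin [4] obtained two principal results on efficient solutions of continuous problems over a compact metric space. The first, [4, Theorem 2.2], says that a generic problem has at least one essential efficient solution. It is proved by applying Fort's theorem to a weighted sum of the objectives. The second, [4, Theorem 3.2], says that an efficient solution is essential exactly when each of its neighborhoods contains the whole preimage of some efficient value. Related work treats essential sets and components [5] and perturbations of the constraints [6].

Our main purpose is a short proof of this characterization, which we derive from two elementary lemmas on level sets. The lemmas also give the generic result, with "at least one" replaced by "all". No result of [4] is used.

The ingredients have precedents. Lemma 2.1 is the classical domination property, also called external stability, whose role in stability theory is well established [7]. Han and Gong [8] use level mappings to study the continuity of efficient solutions, and Lemma 2.2 is an argument of that kind. Adding a multiple of the distance to isolate an efficient solution is a standard device; see Rocca [9, Theorem 4.1]. Lowering the objective away from a solution is the idea of the necessity proof in [4]. Discarding one nowhere dense set for each member of a countable base is the idea behind Fort's theorem. What we offer is a short way of combining these ideas. Our detailed comparison is with the proofs in [4], and we know of no simpler earlier ones, but we have not checked the full texts of [5, 6, 8].

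## 2 Level Sets and Generic Stability

Let $(X,d)$ be a nonempty compact metric space. Let $C_m(X)$ be the Banach space of continuous maps $f=(f_1,\dots,f_m):X\to\mathbb R^m$, with
$$\|f\|=\max_{x\in X}\max_i|f_i(x)|.$$
Any other norm on $\mathbb R^m$ gives the same topology. Vectors are compared componentwise, and $e=(1,\dots,1)$. For $f\in C_m(X)$, we consider
$$\text{(VP)}\qquad \min f(x),\quad\text{s.t.}\quad x\in X.$$

**Definition 2.1** A point $x\in X$ is an *efficient solution* of $f$ if $f(y)\le f(x)$ implies $f(y)=f(x)$ for all $y\in X$. These points form the set $S(f)$. The *level set* of $f$ at any $x\in X$ is
$$L_f(x)=\{y\in X: f(y)\le f(x)\}.$$

Thus
$$x\in S(f)\iff L_f(x)=f^{-1}(f(x)).\tag{1}$$

**Definition 2.2** A point $x^*\in S(f)$ is *essential* if, for every open $U\ni x^*$, we have $S(g)\cap U\ne\emptyset$ for all $g$ in some neighborhood of $f$. The mapping $S$ is *lower semicontinuous* (l.s.c.) at $f$ if every point of $S(f)$ is essential. It is *almost lower semicontinuous* (a.l.s.c.) at $f$ if some point of $S(f)$ is essential.

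**Lemma 2.1** *For all $f\in C_m(X)$ and $x\in X$, the set $L_f(x)$ meets $S(f)$.*

*Proof* Let $z$ minimize $\sum_i f_i$ on the nonempty compact set $L_f(x)$. If $f(y)\le f(z)$, then $y\in L_f(x)$, so $\sum_i f_i(y)\ge\sum_i f_i(z)$. Hence $f(y)=f(z)$. □

**Lemma 2.2** *Let $f\in C_m(X)$, and let $U\subset X$ be an open set containing some level set $L_f(x)$. Then $S(g)\cap U\neq\emptyset$ for all $g$ near $f$.*

*Proof* The continuous function $y\mapsto\max_i\,(f_i(y)-f_i(x))$ is positive on the compact, possibly empty, set $X\setminus U$. So it is at least $2\delta$ there, for some $\delta>0$. If $\|g-f\|<\delta$, then $\max_i\,(g_i(y)-g_i(x))>0$ for all $y\in X\setminus U$, that is, $L_g(x)\subset U$. Apply Lemma 2.1 to $g$. □

The characterization in Sect. 3 depends only on these two lemmas. We first apply them to generic stability.

**Theorem 2.1** *There is a dense $G_\delta$ set $Q\subset C_m(X)$ such that every efficient solution of every $f\in Q$ is essential; that is, $S$ is l.s.c. at each $f\in Q$.*

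*Proof* Let $\{U_k\}$ be a countable base of $X$, and put
$$G_k=\operatorname{int}\{g\in C_m(X): S(g)\cap U_k\ne\emptyset\},\qquad Q=C_m(X)\setminus\bigcup_k\partial G_k.$$
The boundary of an open set is closed and nowhere dense, so $Q$ is a dense $G_\delta$ set by Baire's theorem.

Let $f\in Q$ and $x^*\in S(f)\cap U_k$. It suffices to show that $f\in G_k$. For $\varepsilon>0$, put
$$g=f+\varepsilon\, d(\cdot,x^*)\,e.$$
If $y\in L_g(x^*)$, then $f(y)+\varepsilon d(y,x^*)e\le f(x^*)$, and the efficiency of $x^*$ forces $y=x^*$. Hence $L_g(x^*)\subset U_k$, and $g\in G_k$ by Lemma 2.2. Letting $\varepsilon\to0$ gives $f\in\overline{G_k}$. Since $f\notin\partial G_k$, we have $f\in G_k$. □

For a weight vector $w$ with all $w_i>0$, let $T(f,w)$ be the set of minimizers of $\sum_i w_if_i$ on $X$, called additive weight solutions in [4]. The next statement contains [4, Theorem 2.2], with one set $Q$ serving for all weights.

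**Corollary 2.1** *For every $f\in Q$ and every $w$ with positive components, $T(f,w)$ is nonempty and consists of essential efficient solutions. In particular, $S$ is a.l.s.c. at $f$.*

*Proof* The set $T(f,w)$ is nonempty by compactness, and it lies in $S(f)$ because the weights are positive. Apply Theorem 2.1. □

## 3 Characterization of Essential Efficient Solutions

We now prove the main result, which is [4, Theorem 3.2].

**Theorem 3.1** *Let $f\in C_m(X)$. A point $x^*\in S(f)$ is essential if and only if every open neighborhood $U$ of $x^*$ contains a point $\bar x\in S(f)$ with $f^{-1}(f(\bar x))\subset U$.*

*Proof* (I) *Sufficiency.* Given $U$, take such a point $\bar x$. By (1), $L_f(\bar x)\subset U$, so Lemma 2.2 applies.

(II) *Necessity.* Let $B\subset U$ be an open ball centered at $x^*$. Since $x^*$ is essential and $X$ is bounded, for small $\varepsilon>0$ the objective
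$$g=f-\varepsilon\, d(\cdot,x^*)\,e$$
has an efficient solution $z\in B$. Then $L_f(z)\subset B$. Indeed, a point $y\in L_f(z)\setminus B$ would satisfy $f(y)\le f(z)$ and $d(y,x^*)>d(z,x^*)$, hence $g_i(y)<g_i(z)$ for all $i$. By Lemma 2.1, there is $\bar x\in S(f)\cap L_f(z)$, and
$$\bar x\in f^{-1}(f(\bar x))\subset L_f(z)\subset U.\qquad\square$$

*Remark 3.1* In [4], sufficiency is proved by two nested arguments by contradiction. They involve the efficient sets of two restricted problems, a case distinction, and a passage to the limit along three sequences. Identity (1) and the two lemmas replace all of this. An efficient solution can disappear under a small perturbation, but the inclusion of its level set in an open set persists. In the necessity part, the distance function and Lemma 2.1 replace a Urysohn function and a second case distinction.

Theorem 3.3 and Corollaries 3.1, 3.2 and 3.4 of [4] now follow at once.

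**Corollary 3.1** *Let $f\in C_m(X)$.*

(i) *$S$ is l.s.c. at $f$ if and only if every open set meeting $S(f)$ contains $f^{-1}(f(\bar x))$ for some $\bar x\in S(f)$.*

(ii) *Every efficient solution in the closure of $\{x\in S(f): f^{-1}(f(x))=\{x\}\}$ is essential. In particular, $S$ is l.s.c. at $f$ if $f$ is injective.*

*Proof* For (i), apply Theorem 3.1 at each point of $S(f)$. For (ii), every open neighborhood of such a solution contains an efficient $\bar x$ with $f^{-1}(f(\bar x))=\{\bar x\}$, so Theorem 3.1 applies again. □

## 4 Conclusions

For continuous objectives on a compact metric space, both principal results of [4] follow from two facts. Every level set contains an efficient solution, and a level set lying in an open set stays there under small uniform perturbations.

In Sect. 2, the perturbation $f+\varepsilon d(\cdot,x^*)e$ and Baire's theorem showed that, generically, all efficient solutions are essential. In Sect. 3, the two facts gave the sufficiency of Xiang and Yin's condition directly, and the opposite perturbation $f-\varepsilon d(\cdot,x^*)e$ gave its necessity.
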